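# Continuous-Time Q-Learning with a Linearly Realizable Value Function: Polynomial Time for Matched Nondegenerate Disturbances, NP-Hardness for Unmatched Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks when a linear function class that contains the optimal value function is enough for efficient reinforcement learning. The plant is a nonlinear control-affine diffusion on a finite horizon. Its coefficients and the basis are bounded and smooth, and the input cost is smooth and strongly convex. The input matrix, input cost and terminal cost are known. The drift, state cost and disturbance covariance are unknown. The state is observed, and the cost is measured in noise. There are three main results.

(i) Suppose the disturbance is *matched*: it enters through the input channels and excites each of them. An explicit feedback law then satisfies an exploration inequality along almost every sample path.

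(ii) For matched disturbances, a sequence of least-squares problems gives regret $O(\log K\log\log K)$ over $K$ episodes. The constant and the running time are polynomial in the horizon, the dimensions and the regularity bounds. No Bellman completeness, coverage, persistent excitation or resets to intermediate states are assumed.

(iii) If an unmatched disturbance is also present, no polynomial-time controller can guarantee average regret at most one, unless NP = RP.

## 1 Introduction

Consider the controlled diffusion
$$
dx_t=[f(x_t,t)+G(x_t,t)u_t]\,dt+\Sigma(x_t,t)\,dW_t, \tag{1}
$$
with state in $\mathbb R^n$, input in $\mathbb R^m$, and objective
$$
J(x;u)=\mathsf E\Big[\int_0^T\{\ell(x_t,t)+R(u_t)\}\,dt+J_0(x_T)\Big],\qquad x_0=x. \tag{2}
$$
The infimum over progressively measurable, square-integrable inputs is denoted $J^\star(x)$. The controller knows $G$, $R$ and $J_0$, but not $f$, $\Sigma$ or $\ell$. It observes the state and the noisy cumulative cost
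$$
dC_t=\{\ell(x_t,t)+R(u_t)\}\,dt+d\mathcal V_t,
$$
where $\mathcal V$ is a continuous martingale with $d\langle\mathcal V\rangle_t\le dt$.

Lu, Mathias, Meyn and Kalsi [1] developed convex Q-learning for deterministic problems in continuous time. They turn filtered Bellman errors into convex constraints on a parameter. Their application uses the architecture
$$
J^\theta(x,t)=J_0(x)+\theta^\top\psi(x,t),\qquad \psi(\cdot,T)=0,\quad\theta\in\mathbb R^d. \tag{3}
$$
They relate boundedness of the constraint region to an exploration condition on the data, and they leave the effect of disturbances and measurement noise open.

A more basic question lies behind these. *If (3) contains the value function, can a controller generate its own exploration and learn a near-optimal policy by convex programming, in polynomial time?* In discrete time the answer is negative [7, 10]. For (1), it depends on where the disturbance enters.

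**Contributions.**

(i) Prop. 3.1 obtains exploration by feedback design. A statistic computed from the trajectory bounds the excess cost from above and the information gained from below.

(ii) For matched, nondegenerate disturbances, Thm. 3.3 gives regret $O(\log K\log\log K)$ with a polynomial constant, for arbitrary initial states. It also quantifies the effect of approximation error and of an unmatched component. Prop. 3.4 gives a polynomial-time implementation with sampled, rounded data.

(iii) Thm. 4.1 shows that the problem is NP-hard once unmatched disturbances are allowed, even with known dynamics and quadratic input cost.

The positive results require a known input matrix, bounded coefficients and basis, and noise in every input channel. They do not cover the noise-free model of [1], or noise in the state measurement beyond rounding.

**Related Research.** Convex Q-learning originates in [2]. Exploration conditions are studied in [1, 3], and stochastic models in [4]. The martingale form of the Bellman error used here is that of Jia and Zhou [5]. Assuming a known input matrix and an unknown drift is customary in integral reinforcement learning [6].

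In discrete time, a linear optimal Q-function can require exponentially many samples [7, 8]. Polynomially many suffice if the optimal value function is also linear [9], but the problem remains NP-hard [10, 11]. More is known under Kullback–Leibler regularization:

- Xie et al. [12] explore under realizability, with deterministic transitions and a non-convex objective.
- Foster, Mhammedi and Rohatgi [13] learn a linearly realizable regularized Q-function using resets. Their running time depends on a coverage coefficient.
- Zhao et al. [14] obtain logarithmic regret under Bellman completeness.

In continuous time, the closest work is by Mou [15, 16], who identified ellipticity as a substitute for Bellman completeness. That insight is used here too. His data come from a fixed policy, and estimation error is measured under its distribution, so exploration does not arise. Logarithmic regret is known for linear–quadratic models [17] and for linearly parameterized drifts [18]. No parametric form is assumed here for $f$, $\Sigma$ or $\ell$. Path integral control [19] imposes an exact relation between noise and input cost that linearizes the HJB equation. Our matching condition is a pair of inequalities and does not require that relation.

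**Organization.** Section 2 states the assumptions and defines the Bellman error. Section 3 contains the algorithm and its guarantees. Section 4 treats unmatched disturbances, and Section 5 concludes. Proofs are in the Appendix.

## 2 HJB Representations

Throughout, $|\cdot|$ is the Euclidean or Frobenius norm, $\nabla\psi$ is an $n\times d$ matrix, and
$$
\mathcal A=\partial_t+f\cdot\nabla+\tfrac12\operatorname{tr}(\Sigma\Sigma^\top\nabla^2).
$$
The horizon $T\ge1$ is an integer. The constants $B\ge1$ and $\beta,\varepsilon\ge0$ below are known to the controller.

**Assumption A1 (regularity).** The functions $f,G,\Sigma,\ell$, $\psi,\partial_t\psi,\nabla\psi,\nabla^2\psi$ and $J_0,\nabla J_0,\nabla^2J_0$ are bounded by $B$. They are $B$-Lipschitz in $(x,t)$ between consecutive integer times, and $\psi$ is continuous throughout. The input cost is $C^2$, with $R(0)=0$, $\nabla R(0)=0$ and $I\preceq\nabla^2R\preceq BI$.

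**Assumption A2 (disturbance).** At every $(x,t)$,
$$
B^{-1}GG^\top\preceq\Sigma\Sigma^\top\preceq B\,GG^\top+\beta I. \tag{4}
$$

The disturbance is called *matched* when $\beta=0$. This includes underactuated systems with actuator noise, since $GG^\top$ may be singular.

Let $R^*$ be the convex conjugate of $R$, and write $\Phi=G^\top\nabla\psi$ and $g^\theta=G^\top\nabla J^\theta$. The Q-function, greedy policy and HJB residual associated with $\theta$ are
$$
Q^\theta=R(u)+u\cdot g^\theta+R^*(-g^\theta),\qquad
\phi^\theta=\nabla R^*(-g^\theta),\qquad
\mathcal E^\theta=\mathcal AJ^\theta+\ell-R^*(-g^\theta).
$$
The first two involve only known functions. Under A1 the map $\nabla R^*$ is 1-Lipschitz, and
$$
0\le Q^\theta\le\tfrac B2|u-\phi^\theta|^2,\qquad
|\phi^\theta-\phi^{\theta'}|\le|\Phi(\theta-\theta')|. \tag{5}
$$

**Assumption A3 (realizability).** There is $\theta^\star$ with $|\theta^\star|\le1$ and $|\mathcal E^{\theta^\star}|\le\varepsilon$ everywhere.

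For $\varepsilon=0$, this says that $J^{\theta^\star}$ solves the HJB equation. Nothing is assumed about the value function of any other policy.

**Bellman error.** Along any trajectory, define the observable processes
$$
d\mathcal B^\theta_t=dC_t+dJ^\theta(x_t,t)-Q^\theta(x_t,u_t,t)\,dt,\qquad
dY^\theta_t=d\psi(x_t,t)-\Phi^\top(u_t-\phi^\theta)\,dt. \tag{6}
$$

**Proposition 2.1.** *Under A1 and A3, the following hold for every admissible input and all $\theta,\theta'$.*

*(i)* $d\mathcal B^\theta_t=\mathcal E^\theta dt+d\mathcal V_t+(\nabla J^\theta)^\top\Sigma\,dW_t$.

*(ii)* $d\mathcal B^{\theta'}_t=d\mathcal B^\theta_t+(\theta'-\theta)^\top dY^\theta_t-\varrho_t\,dt$, *where* $0\le\varrho_t\le\frac12|\Phi(\theta'-\theta)|^2$.

*(iii)* $J(x;u)-J^\star(x)\le\mathsf E\int_0^TQ^{\theta^\star}(x_t,u_t,t)\,dt+2\varepsilon T$.

Integrating (ii) against an adapted *eligibility vector* gives linear equations for $\theta^\star$, up to noise and the remainder $\varrho$. Far from $\theta^\star$, the remainder may be as large as the linear term. The next section designs the input and the eligibility vector together so that the linear term dominates.

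## 3 Q-Learning Algorithm

Fix $\delta\in(0,1)$ and set
$$
\lambda=1600\,d^2B^2\log(800\,d^2B^5T),\qquad
\sigma=T^{-1}+2\lambda\beta B^2,\qquad L=2Te^{\sigma T},
$$
$$
\bar\tau(j,k)=6000\,d^2B^4L\Big[\log\frac{j+2}{\delta}+\varepsilon^2kT\Big].
$$

Episodes are grouped into stages $j=0,1,\dots$. Stage $j$ begins with a convex quadratic $q_j$, where $q_0(\theta)=|\theta|^2$. Its constraint region is $\Theta_j=\{\theta:q_j(\theta)\le1\}$. Put
$$
\theta_j=\arg\min q_j,\qquad \Lambda_j=\tfrac12\nabla^2q_j,\qquad S=\Lambda_j^{-1/2},
$$
and normalize the basis by writing
$$
p_t=S\psi(x_t,t),\qquad P_t=\Phi(x_t,t)S,\qquad\omega_t=e^{-\lambda|p_t|^2/2}.
$$

**Input.** In each episode of the stage, apply
$$
u_t=\phi^{\theta_j}(x_t,t)+\tfrac12\lambda B\,P_tp_t. \tag{7}
$$
When $R(u)=\frac12|u|^2$, this is the greedy policy for $J^{\theta_j}-\frac14\lambda B\,\psi^\top\Lambda_j^{-1}\psi$.

**Projected Bellman error.** With eligibility vector $\zeta_t=e^{\sigma t}\omega_tp_t$, accumulate over the episodes of the stage
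$$
b=\sum\int_0^T\zeta_t\,d\mathcal B^{\theta_j}_t,\qquad
M=\sum\int_0^T\zeta_t\,(dY^{\theta_j}_t)^\top,\qquad
\tau=-\operatorname{tr}(MS). \tag{8}
$$

**Update.** The stage ends after its $k$th episode if $\tau\ge\bar\tau(j,k)$. Then set $\rho=\tau/(4d)$ and
$$
q_{j+1}(\theta)=\frac1{d+2}\Big[d\,q_j(\theta)+|\theta|^2+\rho^{-2}\,|b+M(\theta-\theta_j)|^2\Big]. \tag{9}
$$

If $\Theta_j$ is ever empty, the algorithm applies $u=0$ from then on. Recursion (9) is a bounding-ellipsoid update of the kind used in set-membership identification [20]. Finding $\theta_{j+1}$ is a least-squares problem in $d$ variables.

### 3.1 Exploration and Constraint Geometry

Define
$$
F_t=\frac{1-\omega_t}{\lambda},\qquad
\mathcal I_t=e^{\sigma t}\Big[\frac{\omega_t|P_t|^2}{2B}+\frac{F_t}T\Big],\qquad
A_1=\lambda^3B^9T.
$$

**Proposition 3.1.** *Under A1–A3, in every episode with input (7), almost surely*
$$
-\int_0^T\zeta_t^\top S\,dY^{\theta_j}_t\ \ge\ \int_0^T\mathcal I_t\,dt. \tag{10}
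$$
*Moreover, for every $t$,*
$$
\tfrac12|\zeta_t||P_t|^2\le\frac{\mathcal I_t}{20d},\qquad|\zeta_t|^2\le L\,\mathcal I_t. \tag{11}
$$
*If $\theta^\star\in\Theta_j$, then also*
$$
Q^{\theta^\star}(x_t,u_t,t)\le A_1\mathcal I_t. \tag{12}
$$

The left side of (10) is the episode's contribution to $\tau$. The mechanism is that $p_t$ must end at the origin. Near the origin the disturbance spreads it outward, and farther away the feedback (7) pushes it outward. The motion that brings it back must therefore come from $Y$, which is the regressor in the Bellman error. Using a Lyapunov function's Itô term to dominate a quadratic gradient term is familiar from systems of quadratic BSDEs [21].

**Proposition 3.2.** *Under A1–A3, $\det\Lambda_j\ge2^j$ for every stage $j$. With probability at least $1-2\delta$, every $\Theta_j$ contains $\theta^\star$, and for every $K$ at most*
$$
j_K=d\log_2(B^2K^4/\delta)
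$$
*stages are completed in the first $K$ episodes.*

### 3.2 Regret and Running Time

The initial state $x_0^k$ of episode $k$ may depend arbitrarily on the past. Let $J(x_0^k;u^k)$ be the expected cost of that episode given the history at its start, and define
$$
\operatorname{Reg}(K)=\sum_{k=1}^K\big[J(x_0^k;u^k)-J^\star(x_0^k)\big].
$$

**Theorem 3.3.** *Under A1–A3, with probability at least $1-3\delta$, for every $K\ge1$,*
$$
\operatorname{Reg}(K)\le A\Big[(j_K+1)\log\frac{j_K+2}\delta+\varepsilon^2TK\Big]+2\varepsilon TK, \tag{13}
$$
*where $A=c\,\lambda^3d^2B^{13}T^2e^{\sigma T}$ and $c$ is an absolute constant.*

For matched disturbances $e^{\sigma T}=e$, so $A$ is polynomial in $d$, $B$ and $T$. The same is true whenever $\lambda\beta B^2T\le1$. If also $\varepsilon=0$, the regret is $O(\log K\log\log K)$ for fixed $\delta$. The exponents have not been optimized.

To discuss running time, define a *digital controller* to be a randomized Turing machine with the following access.

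- It applies piecewise constant inputs.
- It reads $(x_t,C_t)$ at times of its choice, with unbiased random rounding to a requested accuracy.
- It queries $G,R,R^*,J_0,\psi$ and the gradients of the last three.

A reading or query with accuracy $h$ costs $\lceil1/h\rceil$ steps. The *size* of a model is $\Xi=n+m+d+B+T$. Initial states are taken to have norm at most $2^\Xi$.

**Proposition 3.4.** *Assume A1–A3 with $\beta=0$. Given $K$ and $\delta$, a digital controller running in time polynomial in $\Xi,K,1/\delta$ satisfies (13) for this $K$, with a larger $c$, with probability at least $1-5\delta$.*

*If also $\varepsilon=0$, then for every $\eta\in(0,1]$ it achieves $\mathsf E[\operatorname{Reg}(K)]\le\eta K$, with $K$ and the running time polynomial in $\Xi$ and $1/\eta$.*

## 4 Unmatched Disturbances

The bound (13) is exponential in the unmatched intensity $\beta$. The next result shows that no efficient algorithm can handle the general unmatched case, unless NP = RP.

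**Theorem 4.1.** *Suppose a digital controller runs in time polynomial in $\Xi$, uses a number $K\ge1$ of episodes fixed in advance, and achieves $\mathsf E[\operatorname{Reg}(K)]\le K$ on every model satisfying A1–A3 with $\beta=1$ and $\varepsilon=0$. Then* NP = RP.

*This remains true for models with $m=3$, $R(u)=\frac12|u|^2$, a fixed initial state, and known $f$ and $\Sigma$.*

Hardness of a local search for a satisfying assignment, with a low-degree value function, is the idea of Kane et al. [10, 11]. Uncontrollable termination is borrowed from Wang, Wang and Kakade [8]. The additional difficulty here is that the HJB equation must hold exactly, with a quadratic Hamiltonian, unbounded inputs and smooth coefficients.

**The plant.** Given integers $N$ and $r\ge2$, let $\gamma=N^{-r}$ and $H=N^{r+1}$. Put $\mu(z)=(1+\tanh z)/2$, and define $z_0$ by $\mu(z_0)=e^{-\gamma}$.

The state consists of $H$ blocks $(\xi^j,z^j)\in\mathbb R^3\times\mathbb R$, each initialized at $(0,z_0)$. Time is divided into $H$ rounds. Only block $j$ moves during round $j$, which has four phases:

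| Phase | Length | Dynamics |
|---|---|---|
| 1 | $1$ | $d\xi=u\,dt+dW$, with $z$ fixed |
| 2 | $1$ | no motion |
| 3 | $4N$ | each of the four coordinates independently obeys $dX=\tanh(X)\,dt+dW$ |
| 4 | $1$ | no motion |

Thus $GG^\top\preceq\Sigma\Sigma^\top\preceq GG^\top+I$, and the matching condition fails only in phase 3. The final signs of $\xi^j$ select a move in the search. A negative $z^j$ ends the search, and the input cannot prevent this. The cost and basis are constructed in the Appendix.

## 5 Conclusions

For the bounded control-affine models considered here, linear realizability is enough for polynomial-time learning when the disturbance is matched and nondegenerate. The disturbance supplies excitation, and because it shares the input channels, feedback can direct it. Allowing an unmatched component makes the same task NP-hard.

It remains open to treat an unknown input matrix or noisy state measurements, and to find the best dependence on $d$ and $B$.

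## A Appendix

### Proof of Prop. 2.1

Itô's formula gives
$$
dJ^\theta=(\mathcal AJ^\theta+u\cdot g^\theta)\,dt+(\nabla J^\theta)^\top\Sigma\,dW.
$$
Substitution in (6) proves (i).

Since $g^{\theta'}-g^\theta=\Phi(\theta'-\theta)$, we have
$$
Q^{\theta'}-Q^\theta=(u-\phi^\theta)^\top\Phi(\theta'-\theta)+\varrho,
$$
where $\varrho$ is the first-order Taylor remainder of $R^*$. This function is convex with 1-Lipschitz gradient, which proves (ii).

Taking expectations in (i) and using $J^{\theta^\star}(\cdot,T)=J_0$ gives
$$
J(x;u)=J^{\theta^\star}(x,0)+\mathsf E\int_0^T(Q^{\theta^\star}+\mathcal E^{\theta^\star})\,dt.
$$
Hence $J^\star(x)\ge J^{\theta^\star}(x,0)-\varepsilon T$, and (iii) follows. When $\varepsilon=0$, the greedy policy attains $J^\star=J^{\theta^\star}(\cdot,0)$. ∎

### Proof of Prop. 3.1

Induction in (9) gives $q_j(\theta)\ge\frac12|\theta|^2$ and $\Lambda_j\succeq\frac12I$. In every stage that is run, $q_j(\theta_j)\le1$. Therefore
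$$
|\theta_j|^2\le2,\qquad S^2\preceq2I,\qquad|p_t|^2\le2B^2,\qquad|P_t|^2\le2B^4. \tag{14}
$$
The feedback (7) is bounded and Lipschitz in $x$, so the closed loop is well posed. The inequality $se^{-s}\le1-e^{-s}$ gives
$$
\omega|p|^2\le2F. \tag{15}
$$

*The sample-path inequality.* By (6) and (7),
$$
dp=S\,dY+\tfrac12\lambda B\,P^\top Pp\,dt.
$$
The quadratic variation of $p$ has density $\Gamma=S\nabla\psi^\top\Sigma\Sigma^\top\nabla\psi S$. By (4) and (14),
$$
\operatorname{tr}\Gamma\ge|P|^2/B,\qquad p^\top\Gamma p\le B|Pp|^2+2\beta B^2|p|^2.
$$
As a function of $p$, $F$ has gradient $\omega p$ and Hessian $\omega(I-\lambda pp^\top)$. Itô's formula and (15) give
$$
\begin{aligned}
dF&=\omega p^\top S\,dY+\tfrac12\omega\big[\lambda B|Pp|^2+\operatorname{tr}\Gamma-\lambda p^\top\Gamma p\big]dt\\
&\ge\omega p^\top S\,dY+\Big[\frac{\omega|P|^2}{2B}-2\lambda\beta B^2F\Big]dt.
\end{aligned}
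$$
By the choice of $\sigma$,
$$
d(e^{\sigma t}F)\ge\zeta^\top S\,dY+\mathcal I\,dt.
$$
Integrating, and using $F_T=0$ and $F_0\ge0$, proves (10).

*The bounds (11).* The second bound follows from $|\zeta|^2\le2e^{2\sigma t}F$.

For the first, put $r_0=1/(20dB)$. If $|p|\le r_0$, then
$$
\tfrac12|\zeta||P|^2\le r_0B\,\mathcal I=\mathcal I/(20d).
$$
If $|p|>r_0$, put $s=\lambda|p|^2/2$. Since $e^s-1\ge se^{s/2}$,
$$
\frac{\omega|p|}F=\frac{2s}{|p|(e^s-1)}\le\frac2{r_0}e^{-\lambda r_0^2/4}=\frac1{20dB^4T}.
$$
Combining this with $|P|^2\le2B^4$ gives the same bound.

*The bound (12).* If $q_j(\theta^\star)\le1$, then $\theta^\star-\theta_j=Sz$ with $|z|\le1$. Thus
$$
|\Phi(\theta^\star-\theta_j)|\le|P|. \tag{16}
$$
By (5), (7) and (14),
$$
|u-\phi^{\theta^\star}|\le(1+\lambda B^2/\sqrt2)|P|\le\lambda B^2|P|.
$$
Also,
$$
|P|^2=\omega|P|^2+\lambda F|P|^2\le2\lambda B^4T\,\mathcal I.
$$
Now (12) follows from (5). ∎

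### Proof of Prop. 3.2

Integrals without limits run over the episodes of the current stage. By (10), $\int\mathcal I\,dt\le\tau$.

*Step 1: the constraints are valid.* Define
$$
Z=\int\zeta\,\{d\mathcal V+(\nabla J^{\theta^\star})^\top\Sigma\,dW\}.
$$
The martingale in braces has quadratic variation density at most $(1+2B^2)^2\le9B^4$. By (11),
$$
\operatorname{tr}\langle Z\rangle\le9B^4L\int\mathcal I\,dt.
$$
We use Pinelis' argument [22]. The Hessian of $z\mapsto\cosh(\alpha|z|)$ is at most $\alpha^2\cosh(\alpha|z|)I$. Hence
$$
\cosh(\alpha|Z|)\exp\big(-\tfrac12\alpha^2\operatorname{tr}\langle Z\rangle\big)
$$
is a nonnegative supermartingale starting at one. Take $\alpha=1/(90dB^4L)$. By Ville's inequality, except with probability $\delta/(j+2)^2$, throughout stage $j$ we have
$$
|Z|\le\frac1{20d}\int\mathcal I\,dt+270\,dB^4L\log\frac{j+2}\delta. \tag{17}
$$
These exceptional probabilities sum to less than $\delta$.

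Suppose that (17) holds, that $\theta^\star\in\Theta_j$, and that the stage has run $k$ episodes. Prop. 2.1 gives
$$
b+M(\theta^\star-\theta_j)=Z+\int\zeta\,\mathcal E^{\theta^\star}dt+\int\zeta\varrho\,dt.
$$
Let $\tau'$ be any number with $\tau'\ge\max\{\int\mathcal I\,dt,\ \bar\tau(j,k)\}$. The three terms are bounded as follows.

- By (17), $|Z|\le2\tau'/(20d)$.
- By Cauchy–Schwarz and (11), the second has norm at most $\varepsilon\sqrt{kTL\tau'}\le\tau'/(20d)$.
- By (16) and (11), the third has norm at most $\tau'/(20d)$.

Consequently
$$
|b+M(\theta^\star-\theta_j)|\le\tau'/(5d). \tag{18}
$$
At the end of the stage we may take $\tau'=\tau$, so the right side is less than $\rho$. Then (9) gives $q_{j+1}(\theta^\star)\le1$. Since $q_0(\theta^\star)\le1$, induction shows that every $\Theta_j$ contains $\theta^\star$.

*Step 2: the determinant doubles.* By (9),
$$
\Lambda_{j+1}=\frac{d\Lambda_j+I+\rho^{-2}M^\top M}{d+2}. \tag{19}
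$$
We have $|MS|^2\ge\tau^2/d$, and $\det(I+X)\ge1+\operatorname{tr}X$ for $X\succeq0$. Therefore
$$
\frac{\det\Lambda_{j+1}}{\det\Lambda_j}\ge\Big(\frac d{d+2}\Big)^d\Big(1+\frac{|MS|^2}{d\rho^2}\Big)\ge17e^{-2}>2. \tag{20}
$$

*Step 3: there are few stages.* For any input,
$$
dY=(\mathcal A\psi+\Phi^\top\phi^{\theta_j})\,dt+\nabla\psi^\top\Sigma\,dW.
$$
The drift is bounded by $6B^4$ and the diffusion coefficient by $B^2$. Also $|\zeta|\le\sqrt2Be^{\sigma T}$. Thus the contribution $M^{(k)}$ of the $k$th episode overall satisfies $\mathsf E|M^{(k)}|^2\le(5B^5L)^2$.

By Chebyshev's inequality, with probability at least $1-\delta$,
$$
|M^{(k)}|\le10B^5Lk/\sqrt\delta\qquad\text{for all }k.
$$
Every completed stage has $\rho\ge1000B^4L$. A stage completed within $K$ episodes therefore satisfies
$$
|M|/\rho\le BK^2/(100\sqrt\delta). \tag{21}
$$
Since (19) is a convex combination, $\Lambda_j\preceq(B^2K^4/\delta)I$ for the resulting matrices. Comparison with $\det\Lambda_j\ge2^j$ gives $j\le j_K$. ∎

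### Proof of Thm. 3.3

Let $X_k$ be the integral of $Q^{\theta^\star}$ over episode $k$. By (14) we always have $|u-\phi^{\theta^\star}|\le\lambda B^4+3B^2$, so $0\le X_k\le A_1/2$.

Work on the event of Prop. 3.2, and let $k_j$ of the first $K$ episodes belong to stage $j$. Before the last of these the stage has not ended, so $\tau<\bar\tau(j,k_j)$ at that time. By (10) and (12), the stage contributes at most $A_1[\bar\tau(j,k_j)+1]$ to $\sum_kX_k$. At most $j_K+1$ stages are involved, so
$$
\sum_{k\le K}X_k\le7000A_1d^2B^4L\Big[(j_K+1)\log\frac{j_K+2}\delta+\varepsilon^2TK\Big].
$$

Let $\bar X_k$ be the conditional mean of $X_k$ at the start of its episode. Since $e^{-x}\le1-x/2$ on $[0,1]$, the process
$$
\exp\Big\{\sum_{k\le K}(\tfrac12\bar X_k-X_k)/A_1\Big\}
$$
is a supermartingale. Hence, with probability at least $1-\delta$, for all $K$,
$$
\sum_{k\le K}\bar X_k\le2\sum_{k\le K}X_k+2A_1\log(1/\delta).
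$$
Prop. 2.1(iii) now gives (13). ∎

### Proof of Prop. 3.4

Write $\mathrm{poly}$ for a quantity bounded by a polynomial in $\Xi$. Round $\lambda$ and $\bar\tau$ up to rationals.

Sample with period $h$, where $1/h$ is an integer. Hold the input between samples, and replace the integrals in (8) by left-endpoint sums. Round all measurements, function values, $\theta_j$ and $S$ to accuracy $h^2$. This produces $\hat b,\hat M,\hat\tau$, which are used in the stopping rule and in (9). In the analysis, the effect on (9) of rounding $\theta_j$ is included in $\hat b$. Store $q_j$ in exact rational arithmetic. Then (14) still holds.

Let $b,M,\mathcal I$ denote the exact quantities along the actual input-state trajectory. By A1 and (14), the integrands and the feedback law have polynomial bounds and Lipschitz constants on each sampling interval. The drift and diffusion coefficients of $x$, $Y$ and $\mathcal B$ are polynomially bounded as well.

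Within a sampling interval, the state therefore moves by at most $\mathrm{poly}\cdot\sqrt h$ in $L_2$. By the Itô isometry, each sum differs from its integral by at most $\mathrm{poly}\cdot\sqrt h$ in mean, per episode. The same bound holds for the integrated difference between the applied input and (7). Rounding adds $\mathrm{poly}\cdot h$.

The input enters the proof of Prop. 3.1 only through $\zeta^\top P^\top(u-\phi^{\theta_j})$ and $Q^{\theta^\star}$. Both are polynomially Lipschitz in $u$ on the relevant range. Take $h$ of order $(\delta/(K\cdot\mathrm{poly}))^2$ and apply Markov's inequality to the sum of all errors. With probability at least $1-\delta$, at the end of every episode,
$$
\int\mathcal I\,dt\le\hat\tau+1,\qquad
|\hat b-b|+3|\hat M-M|\le1,\qquad
|\hat\tau+\operatorname{tr}(\hat MS)|\le1,
$$
and $\int Q^{\theta^\star}dt\le A_1\int\mathcal I\,dt+1$ whenever $\theta^\star\in\Theta_j$.

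A completed stage has $\hat\tau\ge6000d^2$. Apply (18) with $\tau'=\hat\tau+1$, and use $|\theta^\star-\theta_j|\le3$:
$$
|\hat b+\hat M(\theta^\star-\theta_j)|\le\frac{\hat\tau+1}{5d}+1\le\frac{\hat\tau}{4d}.
$$
The ratio in (20) is at least $e^{-2}[1+16(1-1/\hat\tau)^2]>2$, and the factor 100 in (21) absorbs $\hat M-M$. The proofs of Prop. 3.2 and Thm. 3.3 therefore apply, with a larger $c$.

Each $q_j$ is a weighted sum of at most $K+1$ quadratics formed from rounded data. Except with probability $\delta$, all these data have polynomially many bits, and so does $q_j$. In the exceptional case the controller switches to $u=0$. This proves the running-time bound.

When $\varepsilon=0$, the regret per episode never exceeds $A_1$. Taking $\delta=\eta/(10A_1)$ and $K$ polynomially large proves the last claim. ∎

### Proof of Thm. 4.1

Suppose the controller's running time, and hence $K$, is at most $\Xi^q$. Take a 3-CNF formula with three distinct variables per clause. Let $N$ be its number of variables plus clauses. The constant $r$ will be a large multiple of $q$, and $N$ is assumed large in terms of $r$. Constants implied in exponents are absolute.

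Use the plant of Section 4, with $J_0=0$ and with $\mathcal V$ an independent standard Brownian motion.

*Step 1: a search with exactly one improving move.* A *labeling* $y$ gives each variable a bit and each clause one of its seven satisfying local assignments. It is *consistent* if every clause label agrees with the bits of its variables. Suppose the formula is satisfiable, and fix a consistent labeling $w$. Let $\Delta(y)$ be the number of the $N$ positions where $y$ and $w$ differ.

For inconsistent $y$, choose the first clause $\mathsf c$ and variable $i$ in it whose labels disagree. Define successors $y^a$, indexed by $a\in\{\pm1\}^3$, as follows.

- One flips $y_i$.
- Three or four replace $y_{\mathsf c}$, one for each satisfying local assignment that agrees with $y_i$.
- The others equal $y$.

Write $h_a=\Delta(y^a)-\Delta(y)\in\{-1,0,1\}$. Exactly one $h_a$ equals $-1$. It is the flip if $w_i\ne y_i$, and the replacement by $w_{\mathsf c}$ otherwise. The vector $h=h(y)$ depends on $w$ only through $w_{\mathsf c}$.

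For consistent $y$, set $y^a=y$ and $h=0$. Fix an initial labeling, which we may assume inconsistent.

*Step 2: the value of one round.* Fix a smooth, nondecreasing, polynomial-time computable function $\chi$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. Let $Z$ be standard Gaussian in $\mathbb R^3$, and define
$$
D(\xi)=N^3\Big[1-\prod_{k=1}^3\chi(|\xi_k|-N)\Big],\qquad
e^{-c_0}=\mathsf E\big[e^{-D(Z)};\ Z_k\ge N\text{ for all }k\big].
$$
Restricting to $Z_k\ge N+1$ shows that $0\le c_0\le2N^2$. Put
$$
v(\Delta)=\frac{N^3}\gamma e^{-\gamma\Delta}-\frac{c_0}{1-e^{-\gamma}}.
$$
Then
$$
v(\Delta)=e^{-\gamma}v(\Delta-1)-c_0. \tag{22}
$$
On $[0,N+1]$ we have $v\ge4$ and $N^3/2\le-v'\le N^3$.

The weights $\alpha_a(\xi)=\prod_k\mu(a_k\xi_k)$ sum to one. For real $\Delta\ge0$ and $s\in[0,1]$, define
$$
U_3(\xi,z;\Delta,h)=\mu(z)\sum_a\alpha_a(\xi)\,v(\Delta+h_a),
$$
$$
U_1(\xi,s;\Delta,h)=\log\mathsf E\exp\big\{U_3(\xi',z_0;\Delta,h)-D(\xi')\big\},\qquad\xi'=\xi+\sqrt{1-s}\,Z.
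$$
Since $\tanh\cdot\mu'+\frac12\mu''=0$, the phase 3 generator annihilates $U_3$. The heat equation for $e^{U_1}$ gives
$$
\partial_sU_1+\tfrac12\operatorname{tr}\nabla^2U_1+\tfrac12|\nabla U_1|^2=0. \tag{23}
$$

We claim that for inconsistent $y$,
$$
U_1(0,0;\Delta(y),h(y))=v(\Delta(y))+O(e^{-N}). \tag{24}
$$
Let $a^*$ be the improving move, and put $\Omega(\xi)=e^{-\gamma}v(\Delta-1)-U_3(\xi,z_0)$. The bounds on $v'$ give
$$
\tfrac14N^3(1-\alpha_{a^*})\le\Omega\le2N^3(1-\alpha_{a^*}).
$$
On the set where $a_k^*\xi_k\ge N$ for all $k$, we have $0\le\Omega\le6N^3e^{-2N}$. Off this set, either $D=N^3$ or $\alpha_{a^*}\le\frac12$, so $\Omega+D\ge N^3/8$. By symmetry of $D$,
$$
\mathsf Ee^{-\Omega(Z)-D(Z)}=e^{-c_0}(1+O(e^{-N})).
$$
Together with (22), this proves (24).

*Step 3: polynomial approximation.* Let $\tilde U_1,\tilde U_3$ be the degree-$r$ polynomials in $\Delta$ that interpolate $U_1,U_3$ at $0,1,\dots,r$. We can write
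$$
U_1=e^{-\gamma}v(\Delta)+\log\mathsf E\,e^{\Psi(\xi',\gamma\Delta)},\qquad
\Psi(\xi,\vartheta)=N^3e^{-\gamma-\vartheta}\sum_a\alpha_a(\xi)\frac{e^{-\gamma h_a}-1}\gamma-D(\xi).
$$
For $\vartheta\ge0$, the function $\Psi$ and each of its derivatives of fixed order are $O(N^3)$.

A derivative of order $k$ of $\log\mathsf Ee^\Psi$ in $(\xi,\vartheta)$ is a sum of joint cumulants, under the tilted law, of at most $k$ derivatives of $\Psi$. It is therefore $O_k(N^{3k})$. Derivatives in $s$ reduce to these through (23). Also $|v^{(r+1)}|\le N^3\gamma^r$ for $\Delta\ge0$, and $U_3$ can be differentiated directly.

It follows that $\partial_\Delta^{r+1}U_i$, its first two spatial derivatives and its first time derivative are all at most $\gamma^rN^{O(r)}$. By the Lagrange remainder formula, $\tilde U_i-U_i$ and the same derivatives are bounded on $0\le\Delta\le N$ by
$$
N^{-r^2+O(r)}. \tag{25}
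$$

*Step 4: the basis and the cost.* For a history $\mathbf a=(a^1,\dots,a^{j-1})$, let $y(\mathbf a)$ be the labeling reached by these moves. Define
$$
\chi_{\mathbf a}(x)=\prod_{i<j}\Big[\chi(z^i)\prod_k\chi(a^i_k\xi^i_k)\Big].
$$
At each $x$, at most one history of a given length has nonzero weight.

In phases 1 and 3 of round $j$, respectively, define $V$ by
$$
\sum_{\mathbf a}\chi_{\mathbf a}(x)\,\tilde U_1(\xi^j,s;\Delta,h)
\qquad\text{and}\qquad
\sum_{\mathbf a}\chi_{\mathbf a}(x)\,\tilde U_3(\xi^j,z^j;\Delta,h).
$$
Here $s$ is the time since the phase began, and $\Delta,h$ are evaluated at $y(\mathbf a)$. In phases 2 and 4, interpolate linearly in time between the adjacent values, with $V(\cdot,T)=0$.

The distance $\Delta(y)$ is affine in the at most $7N$ indicators $\mathbf 1\{w_i=l\}$ of the labels of $w$. The vector $h(y)$ is selected by the indicators of $w_{\mathsf c}$. Hence $V$ is a polynomial of degree at most $r+1$ in these indicators, with coefficients that depend only on $(x,t)$ and the formula.

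Let $d\le(7N+1)^{r+1}$ be the number of monomials. Let $\theta^\star$ be their values divided by $\sqrt d$, and let $\psi$ be $-\sqrt d$ times their coefficients. Then $|\theta^\star|\le1$ and $J^{\theta^\star}=-V$. Define
$$
\ell=\mathcal AV+\tfrac12|G^\top\nabla V|^2.
$$
Assumption A3 holds with $\varepsilon=0$. The derivative bounds of Step 3 give A1 with $B=N^{O(r)}$, uniformly in $w$. Thus $\Xi=N^{O(r)}$. By (24) and (25), $J^\star(x_0)\le-3$.

The basis and its gradient can be computed from the formula, in time polynomial in $N$ and the inverse accuracy. Only one history contributes. The integrals are three-dimensional Gaussian integrals whose exponent $\Psi$ has polynomial bounds and derivatives, so a grid of polynomial size gives the required relative accuracy.

*Step 5: the cost reveals almost nothing.* Let $\ell_0=D(\xi^j)\sum_{\mathbf a}\chi_{\mathbf a}$ in phase 2 of round $j$, and $\ell_0=0$ otherwise. This function is nonnegative and does not depend on $w$.

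At the end of each phase 3, the signs of $\xi^j$ select a move. Call it a *success* if the resulting labeling is consistent. Call it an *exception* if one of the four coordinates has modulus less than $N$, or if $j=H$ and every $z^i\ge N$. Let $\mathsf T$ be the first success or exception in the $K$ episodes.

The phase 3 transition density from $X_0$ over time $t$ is
$$
\frac{\cosh X}{\cosh X_0}\,e^{-t/2}\,\frac{e^{-(X-X_0)^2/(2t)}}{\sqrt{2\pi t}}. \tag{26}
$$
Thus each coordinate ends in $(-N,N)$ with probability at most $e^{-N}$, whatever its starting point. The $z^i$ are independent. Since $\mu(z^i_t)$ is a martingale, each ends above $N$ with probability at most $e^{-\gamma}/\mu(N)$. As $\gamma H=N$,
$$
\mathsf P(\text{some exception})\le K(4H+2)e^{-N}. \tag{27}
$$

We claim that before $\mathsf T$,
$$
|\ell-\ell_0|\le\epsilon_1,\qquad\epsilon_1=N^{-r^2+O(r)}. \tag{28}
$$
If an earlier round of the episode ended with $z^i\le-N$, both costs vanish. Otherwise one weight $\chi_{\mathbf a}$ equals one near the current state, and we check each phase.

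- In phase 1, use (23), (25) and $|\nabla U_1|=O(N^3)$.
- In phase 2, $z^j=z_0$, and $\ell=\partial_tV=D(\xi^j)$.
- In phase 3, $\ell=0$, since the generator annihilates $\tilde U_3$.
- In phase 4, $\ell$ is the difference between the endpoint values of $V$. Let $y'$ be the new labeling. The first endpoint equals $\mathbf 1\{z^j>0\}\,v(\Delta(y'))$ up to an error of order (25), because all four coordinates have modulus at least $N$. For $j<H$, the same holds for the second endpoint by (24), since $y'$ is inconsistent. For $j=H$, we have $z^H\le-N$ and the second endpoint is zero.

This proves (28).

*Step 6: the reduction.* Choose $r$ a sufficiently large multiple of $q$. Then, for large $N$,
$$
\epsilon_1T\le1,\qquad \epsilon_1\sqrt{KT}\le\frac1{4BT}.
$$

By hypothesis, the expected average cost is at most $J^\star(x_0)+1\le-2$. Since $R\ge0$ and $\ell_0\ge0$, (28) shows that it is at least
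$$
-\epsilon_1T-BT\,\mathsf P(\mathsf T<\infty).
$$
Hence $\mathsf P(\mathsf T<\infty)\ge1/(BT)$. By (27), a success occurs at time $\mathsf T$ with probability at least $1/(2BT)$.

Now run the same controller with $\ell_0$ in place of $\ell$. Only the drift of the cost measurement changes. By Girsanov's theorem and (28), the laws of the two interactions stopped at $\mathsf T$ have relative entropy at most $\frac12\epsilon_1^2KT$. By Pinsker's inequality, the second interaction has a success with probability at least $1/(4BT)$.

The second interaction can be simulated from the formula alone. Transitions in phase 1 are Gaussian. By (26), transitions in phase 3 are mixtures of two Gaussians. The cost $\ell_0$ is constant along the trajectory within each phase. Because readings are randomly rounded, polynomially many bits reproduce the interaction up to negligible total variation error.

Repeat the simulation $O(BT)$ times, stopping the controller after $\Xi^q$ steps each time. Accept only if a consistent labeling is found. This takes polynomial time, never accepts an unsatisfiable formula, and accepts a satisfiable one with probability at least $1/2$. Hence NP = RP. ∎

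## References

[1] F. Lu, J. Mathias, S. Meyn, and K. Kalsi. Model-free characterizations of the Hamilton-Jacobi-Bellman equation and convex Q-learning in continuous time. arXiv:2210.08131, 2022.

[2] P. Mehta and S. Meyn. Q-learning and Pontryagin's minimum principle. *IEEE Conference on Decision and Control*, 2009.

[3] F. Lu, P. Mehta, S. Meyn, and G. Neu. Sufficient exploration for convex Q-learning. arXiv:2210.09409, 2022.

[4] F. Lu and S. Meyn. Convex Q learning in a stochastic environment: extended version. arXiv:2309.05105, 2023.

[5] Y. Jia and X. Y. Zhou. q-Learning in continuous time. *Journal of Machine Learning Research*, 2023.

[6] D. Vrabie and F. Lewis. Neural network approach to continuous-time direct adaptive optimal control for partially unknown nonlinear systems. *Neural Networks*, 2009.

[7] G. Weisz, P. Amortila, and C. Szepesvári. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. arXiv:2010.01374, 2020.

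[8] Y. Wang, R. Wang, and S. Kakade. An exponential lower bound for linearly-realizable MDPs with constant suboptimality gap. arXiv:2103.12690, 2021.

[9] S. Du, S. Kakade, J. Lee, S. Lovett, G. Mahajan, W. Sun, and R. Wang. Bilinear classes: a structural framework for provable generalization in RL. *ICML*, 2021.

[10] D. Kane, S. Liu, S. Lovett, and G. Mahajan. Computational-statistical gaps in reinforcement learning. arXiv:2202.05444, 2022.

[11] D. Kane, S. Liu, S. Lovett, G. Mahajan, C. Szepesvári, and G. Weisz. Exponential hardness of reinforcement learning with linear function approximation. arXiv:2302.12940, 2023.

[12] T. Xie, D. Foster, A. Krishnamurthy, C. Rosset, A. Awadallah, and A. Rakhlin. Exploratory preference optimization: harnessing implicit Q*-approximation for sample-efficient RLHF. arXiv:2405.21046, 2024.

[13] D. Foster, Z. Mhammedi, and D. Rohatgi. Is a good foundation necessary for efficient reinforcement learning? The computational role of the base model in exploration. arXiv:2503.07453, 2025.

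[14] H. Zhao, C. Ye, W. Xiong, Q. Gu, and T. Zhang. Logarithmic regret for online KL-regularized reinforcement learning. arXiv:2502.07460, 2025.

[15] W. Mou. Is RL fine-tuning harder than regression? A PDE learning approach for diffusion models. arXiv:2509.02528, 2025.

[16] W. Mou. Continuous-time reinforcement learning: ellipticity enables model-free value function approximation. arXiv:2602.06930, 2026.

[17] M. Basei, X. Guo, A. Hu, and Y. Zhang. Logarithmic regret for episodic continuous-time linear-quadratic reinforcement learning over a finite-time horizon. *Journal of Machine Learning Research*, 2022.

[18] J. Blanchet, L. Hao, and R. Xu. Frequency-uniform log-regret reinforcement learning for diffusions. arXiv:2610.36758, 2026.

[19] H. Kappen. Path integrals and symmetry breaking for optimal control theory. *Journal of Statistical Mechanics*, 2005.

[20] E. Fogel and Y. F. Huang. On the value of information in system identification—bounded noise case. *Automatica*, 1982.

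[21] H. Xing and G. Žitković. A class of globally solvable Markovian quadratic BSDE systems and applications. *Annals of Probability*, 2018.

[22] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.
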